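# Order-Optimal Constraint Schedules for Fixed Depth Anderson Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained Anderson acceleration (CAA) bounds the $\ell_1$ norm of its extrapolation weights. Barré, Taylor and d'Aspremont showed that relaxing this bound from one restart to the next recovers the rate of the unconstrained method. We show that an oscillating bound does better. Consider a $\rho$-contraction equal to a symmetric positive semidefinite linear map plus an $\alpha$-Lipschitz term. At fixed depth, guarded restarted CAA with any constant bound, including $+\infty$, needs order $(1-\rho)^{-1}$ passes to halve the residual in the worst case. We construct a sequence of bounds with which the same algorithm needs $O((1-\rho)^{-1/2})$ passes, provided $\alpha$ is at most $1-\rho$ divided by a polylogarithmic factor. At fixed depth, the rate and the size of the bounds are optimal up to constants, and the condition on $\alpha$ is optimal up to the polylogarithm. On smooth strongly convex functions with Lipschitz Hessian and condition number $\kappa$, a parameter-free version of depth $k\le\kappa$ has local complexity $O(\sqrt{k\kappa}\log(1/\varepsilon))$, against a worst case of $\Omega((\kappa/k)\log(1/\varepsilon))$ without the constraint.

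**Key words.** Anderson acceleration, restarts, Chebyshev polynomials, lower bounds

**AMS subject classifications.** 65B05, 65K05, 90C25, 41A17

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be a contraction with fixed point $x_*$. Restarted Anderson acceleration [2] computes a few iterates of $F$, combines them with the weights that minimize the combined residual, and starts again from the result. Large weights amplify the nonlinear part of $F$, so Barré, Taylor and d'Aspremont [4] impose a bound $C$ on their $\ell_1$ norm.

In that analysis the constraint costs speed. A larger $C$ brings the rate closer to the unconstrained one, which their adaptive rule reaches in the limit. Their guarded method [4, Algorithm 4.1], however, allows any bound at each restart. We ask how fast it can be made through this choice alone. The unconstrained rate turns out to be far from the limit: a suitable sequence of bounds replaces the condition number by its square root.

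### 1.1. Preliminaries

**Notations.** The norm $\|\cdot\|$ is the Euclidean or operator norm. The space $\mathbb R_k[X]$ consists of the real polynomials of degree at most $k$, and $\|p\|_1$ is the $\ell_1$ norm of the coefficients of $p$. The residual is $r(x)=F(x)-x$. We work under the main assumption of [4].

**Assumption 1.1.** *The map $F$ is $\rho$-Lipschitz with $0<\rho<1$. Moreover $F=G+\xi$, where $G$ is a symmetric matrix with $0\preceq G\preceq\rho I$ and $\xi$ is $\alpha$-Lipschitz.*

For a depth $k\ge1$ we set
$$\delta=1-\rho,\qquad m=1-\rho^k\in[\delta,k\delta],\qquad \nu=\alpha/\delta .$$

**Algorithm 1.1** (one guarded pass of CAA [4]). Given $x_0$ and a bound $C\in[1,+\infty]$:

1. Compute $x_{i+1}=F(x_i)$ and $r_i=r(x_i)$ for $i=0,\dots,k$.
2. Find $\tilde c$ minimizing $\|\sum_{i=0}^kc_ir_i\|$ subject to $\sum_i c_i=1$ and $\|c\|_1\le C$. Set $x_e=\sum_i\tilde c_ix_i$.
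3. Return the point $x_+\in\{x_e,x_k\}$ with the smaller residual norm.

Ties are broken arbitrarily. Given $z_0$ and a *schedule* $(C_j)_{j\ge1}$, we write $z_j$ for the output of a pass started at $z_{j-1}$ with bound $C_j$. Each pass needs $k+1$ new evaluations of $F$ and satisfies
$$\|r(x_+)\|\le\|r_k\|\le\rho^k\|r_0\|. \tag{1.1}$$
By [4, Proposition 2.2], it also contracts the residual by the factor $\tilde\rho(C)+3Ck\alpha$, where
$$\tilde\rho(C)=\min\Big\{\max_{[0,\rho]}|p|\ :\ p\in\mathbb R_k[X],\ p(1)=1,\ \|p\|_1\le C\Big\}. \tag{1.2}$$
For $C=+\infty$ the minimizer is a rescaled Chebyshev polynomial, whose $\ell_1$ norm is denoted $C_*$. The optimal value is then
$$\rho_*=1/\cosh\big(2k\operatorname{artanh}\sqrt\delta\big)\ \ge\ \exp(-2k^2\delta/\rho). \tag{1.3}$$

### 1.2. Related work

Bounded or regularized weights are used in [17, 18] to control nonlinear terms. The adaptive rule of [4, Corollary 4.4] attains the factor $\rho_*$ asymptotically. The asymptotics of unconstrained restarted minimization are studied in [6, 9]. Lerman and Zhang [11] characterize when windowed Anderson acceleration improves on the contraction factor, and use a fixed $\ell_1$ bound for nonlinear maps. Li and Li [12] propose Chebyshev mixing parameters, which modify the update. That relaxing exact steps can speed up steepest descent was observed in [16]. We know of no earlier result in which the weight constraint improves the worst-case order of the restarted method.

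Our schedules build on Chebyshev step sizes [19], their stable ordering due to Lebedev and Finogenov [10], and the bounds on partial products of Agarwal, Goel and Zhang [1]. The last paper also obtains partial acceleration from bounded steps. These schedules were recently applied to nonconvex gradient descent [8, 13]. In particular, He and Jiang [8] use the splitting (3.1) below and insert copies of shorter schedules into longer ones.

In those works the user sets the step. Here the user sets only a bound, and the step comes from a least squares problem in $k+1$ weights followed by a guard. The difficulty is to control the outcome of that problem at every pass, under perturbations of size nearly $\delta$.

Our lower bounds use classical complex analysis, in the spirit of [5] for polynomials with restricted coefficients and [3] for complex spectra.

### 1.3. Contributions

For $\bar C\in[1,+\infty]$, define
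$$\gamma(\bar C)=\min\big(m\sqrt{\bar C},\ \sqrt m\big).$$

(i) We construct a periodic schedule with $C_j\le\bar C$ such that $\|r(z_N)\|\le2e^{-N\gamma(\bar C)/480}\|r(z_0)\|$. This holds under Assumption 1.1 with $\alpha\le\delta/(\Lambda\sqrt k)$, for an explicit $\Lambda=O(\log^{14}(e/m))$ (Theorem 3.4). For $\bar C\ge1/m$ and $k\delta\le1$, the exponent per pass has order $\sqrt{k\delta}$, against $O(k^2\delta)$ in (1.3). This is an improvement when $k^3\delta\ll1$.

(ii) For $m\le1/2$, no schedule bounded by $\bar C$ has a worst-case exponent above $50\sqrt{\min(k,1+\log\bar C)}\,\gamma(\bar C)$, even on linear problems (Theorem 3.6). At fixed depth, an exponent of order $\sqrt m$ also requires $\alpha=O(\delta)$ (Proposition 3.7).

(iii) For gradient steps on smooth strongly convex functions with Lipschitz Hessian, we give a rule for the bounds that uses only gradient norms. It converges globally and has an exponent of order $\sqrt m$ near the minimizer (Theorem 4.1).

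## 2. Constrained Anderson Acceleration

We first show that constant bounds cannot improve on (1.2). We then describe a situation in which the bound dictates the output of a pass.

### 2.1. Constant Bounds on Linear Problems

The following argument is classical when $C=+\infty$ (see [6, 7]).

**Proposition 2.1.** *For each $C\in[1,+\infty]$, there are a map satisfying Assumption 1.1 with $\alpha=0$ and a point $z_0\ne x_*$ such that the schedule $C_j=C$ gives*
$$\|r(z_N)\|=\tilde\rho(C)^N\|r(z_0)\|\ge\rho_*^N\|r(z_0)\|\quad\text{for all }N.$$
*On the instance for $C=+\infty$, every schedule with $C_j\ge C_*$ gives exactly the factor $\rho_*^N$.*

*Proof.* Let $p$ solve (1.2). It is not constant, so the set $Z\subset[0,\rho]$ where $|p|=\tilde\rho(C)$ is finite. Consider the optimality condition for the convex function $q\mapsto\max_{[0,\rho]}q^2$. It provides a probability vector $(w_x)_{x\in Z}$ such that $p$ minimizes $\sum_xw_xq(x)^2$ over the feasible $q$.

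Take $F=G=\operatorname{diag}(x)_{x\in Z}$ and $r(z_0)=(\sqrt{w_x})_{x\in Z}$. The convex set of feasible vectors $q(G)r(z_0)$ contains $G^kr(z_0)$ and has a unique point of least norm. Hence $r(z_1)=p(G)r(z_0)$. The squared coordinates of this vector are $\tilde\rho(C)^2w_x$, so the argument repeats. When $C=+\infty$, the polynomial $p$ is feasible for every bound $C_j\ge C_*$. ∎

The instance can be rescaled. It therefore also covers the adaptive rule of [4], indexed from $1$ and started close enough to $x_*$.

### 2.2. Forced Weights on Nonlinear Problems

Write $t=(C+1)/2$. The polynomial $1-t(1-X^k)$ lies below every other feasible polynomial on $[0,1]$, as the proof of [4, Lemma 3.7] shows. If the residual is concentrated on eigenvalues where this polynomial is positive, the least squares problem should therefore select it. We now make this precise.

Set $A=I-G$ and $Y=I-G^k$. An eigenvalue $x$ of $G$ gives eigenvalues $\lambda=1-x$ of $A$ and $y=\lambda\sum_{i<k}x^i$ of $Y$. They satisfy
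$$y\ge m,\qquad\delta\le\lambda\le y\le k\lambda,\qquad k\lambda(1-y)\le y. \tag{2.1}$$
Let $S\ge0$ be the integer with $4^{-S-1}<m\le4^{-S}$. We measure the part of a vector carried by the eigenvalues $y>4^{-h}$ with the seminorm
$$|r|_h=\big\|(AY)^{1/2}\,\mathbf 1_{]4^{-h},1]}(Y)\,r\big\| .$$

**Proposition 2.2.** *Let Assumption 1.1 hold with $\nu\sqrt k\le1/100$. Consider a pass with bound $C=2t-1$ in which $\|r_k\|\ge\|r_0\|/2>0$. Suppose that either $t=1$, or, for some $1\le h\le S$,*
$$1<t\le4^h/2\qquad\text{and}\qquad|r_0|_h\le\tfrac15\sqrt{m\delta}\,\|r_0\|. \tag{2.2}$$
*Then $x_+=x_0+t(x_k-x_0)$, and*
$$\|r(x_+)-(I-tY)r_0\|\le3\nu tm\|r_0\|,\qquad\|r(x_+)\|\le(1-tm/4)\|r_0\|. \tag{2.3}$$

*Proof.* One checks strict optimality conditions at a vertex of the feasible polytope. The details are in Appendix A. ∎

The weights are thus exactly $(1-t,0,\dots,0,t)$, although $F$ is nonlinear. This uses the fact that the $\ell_1$ constraint is polyhedral.

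## 3. Constraint Schedules

By (2.3), it suffices to find values of $t$ with a large average for which (2.2) keeps holding. The obstacle is that a large $t$ amplifies the components measured by $|\cdot|_h$ and creates new ones through $\xi$. We follow each large value by shorter sequences that remove these components.

### 3.1. Construction

A *word* is a finite sequence $V=(t_1,\dots,t_N)$ of *letters* $t_j\ge1$. Running $V$ means performing $N$ passes with bounds $C_j=2t_j-1$. We write $|V|=N$ and
$$\Sigma(V)=\sum_jt_j,\qquad P_V(y)=\prod_j(1-t_jy).$$
Products and powers of words denote concatenation.

Let $\phi_h$ be the $h$-th iterate of $y\mapsto4y(1-y)$. Then $\phi_h(\sin^2\theta)=\sin^2(2^h\theta)$, and $0\le\phi_h(y)\le\min(1,4^hy)$ on $[0,1]$. For $\tau\ge1$, put $\tau^\pm=2\tau\pm2\sqrt{\tau^2-\tau}$. These two numbers have sum and product $4\tau$, so
$$(1-\tau^-\phi_{h-1})(1-\tau^+\phi_{h-1})=1-\tau\phi_h,\qquad1<\tau^-\le2\le\tau^+\le4\tau. \tag{3.1}$$

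**Definition 3.1.** *For $0\le b\le S$ let $n_b=9(S-b+3)$, and let $g$ be the least integer with $2^g\ge2\sum_bn_b$. For $1\le h\le S$ and $\tau\ge1$, define recursively*
$$E(0,\tau)=(\tau),\qquad E(h,\tau)=E(h-1,\tau^-)\,E(h-1,\tau^+)\,K_{h-g},$$
*where $K_b=E(b,1)^{n_b}$ for $b\ge0$, and $K_b$ is empty for $b<0$. Finally, set*
$$W_s=K_0K_1\cdots K_s\quad(0\le s\le S),\qquad\Lambda=200(S+1)\,n_0\,64^g .$$

Since $2^g<18(S+1)(S+6)$, we have $\Lambda=O((S+1)^{14})$. We call $E(h,\tau)$ *light* if $\tau\le2$.

The *own letters* of $E(h,1)$ are the $2^h$ letters that lie outside the words $K$ inserted by the recursion. Each letter of $W_s$ is an own letter of exactly one copy of some $E(h,1)$, inside a copy of $K_h$ with $h\le s$. We call $h$ the *height* of the letter.

Letters of height $0$ equal $1$. Since $1^\pm=2$, (3.1) shows that letters of height $h\ge1$ lie in $]1,4^h/2]$. All bounds used by $W_s$ are therefore at most $4^s$.

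### 3.2. Base Properties

**Lemma 3.2.** *Let $0\le h\le S$, $\tau\ge1$, $y\in[0,1]$ and $\psi(u)=\max(1,u)^2$.*

*(i) $P_{E(h,\tau)}(y)=(1-\tau\phi_h(y))Q(y)$ with $0\le Q(y)\le1$. In particular, $|P_V(y)|\le1$ for every light word $V$.*

*(ii) $|E(h,\tau)|\le2^{h+1}$ and $4^h\tau\le\Sigma(E(h,\tau))\le4^h(\tau+1)$.*

*(iii) Every suffix $V$ of $E(h,\tau)$ satisfies $|P_V(y)|\le\psi\big(4^h\max(1,\tau/2)\,y\big)$.*

*Proof.* We use induction on $h$, together with the inequality $|1-u|\le\psi(u/2)$ for $u\ge0$. The case $h=0$ is immediate.

(i) This follows from (3.1), because $0\le P_{K_{h-g}}\le1$ by induction.

(ii) The length $l_h$ of $E(h,\tau)$ does not depend on $\tau$. The recursion gives
$$2^{-h}l_h=1+2^{-g}\sum_{0\le b\le h-g}n_b2^{-b}l_b\le2.$$
The first two factors of $E(h,\tau)$ have a total sum between $4^h\tau$ and $4^h(\tau+\frac12)$. The third, when present, has sum at most $2n_{h-g}4^{h-g}\le4^h/2$.

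(iii) Let $u=4^{h-1}y$ and $\beta=\tau^+/2\ge1$. By induction and (i), a suffix starting in $K_{h-g}$ or in $E(h-1,\tau^+)$ satisfies $|P_V(y)|\le\psi(\beta u)$. A suffix starting in the light word $E(h-1,\tau^-)$ satisfies
$$|P_V(y)|\le\psi(u)\,|1-\tau^+\phi_{h-1}(y)|\le\psi(u)\,\psi(\beta\min(1,u))=\psi(\beta u).$$
It remains to note that $\beta u\le4^h\tau y/2$. ∎

The word $K_b$ damps the eigenvalues $y$ of order $4^{-b}$. The next lemma says that it has always been run shortly before any letter of greater height.

**Lemma 3.3.** *Consider a letter of height $h$ in $W_s$, and let $0\le b<h$. The part of $W_s$ preceding this letter ends with a word $V$ such that*

*(i) $V$ is $K_b$ followed by light words $E(h',\tau)$ with $h'\le b+g$,*

*(ii) $\Sigma(V)\le4n_04^{b+g}$.*

*Proof.* Call a *tail* any word $K_b\cdots K_{c-1}E(c,1)^l$ with $b<c\le\min(S,b+g)$ and $0\le l<n_c$. By Lemma 3.2(ii), a tail has sum at most $3n_04^{b+g}$. We need two observations.

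First, $E(h',\tau)$ ends with $K_0\cdots K_{h'-g}$, by induction on $h'$. Consequently each copy of $K_c$ in the construction of $W_s$ is immediately preceded by $K_0\cdots K_{c-1}$.

Second, $E(h',\tau)$ ends with a tail whenever $h'\ge b+g$. If $h'-g<b+g$, this tail is $K_b\cdots K_{h'-g}$. Otherwise the word ends with $E(h'-g,1)$, and we conclude by induction.

Now consider the copy of $E(h,1)$ that owns the letter. Unfolding the recursion shows that its part before the letter is a concatenation of light words $E(h',\tau)$, with strictly decreasing indices $h'<h$. Let $U$ be the concatenation of those with $h'<b+g$. Then $\Sigma(U)\le\sum_{h'<b+g}3\cdot4^{h'}\le4^{b+g}$.

If $h\le b+g$, then $U$ starts where the copy starts. It is preceded by $K_0\cdots K_{h-1}E(h,1)^l$ for some $l<n_h$, which ends with a tail.

If $h>b+g$, then $U$ is immediately preceded by a complete word $E(h',\tau)$ with $h'\ge b+g$. This word is either one of the light words above, or the previous copy of $E(h,1)$, or the last copy of $E(h-1,1)$ in $K_{h-1}$. By the second observation it ends with a tail.

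In both cases we take for $V$ this tail followed by $U$. ∎

### 3.3. Upper Bound

**Theorem 3.4.** *Let $F$ satisfy Assumption 1.1 with $\alpha\le\delta/(\Lambda\sqrt k)$, and let $z_0\in\mathbb R^n$.*

*(i) Running $W_S$ takes at most $162/\sqrt m$ passes and divides the residual norm by at least $2$.*

*(ii) Let $\bar C\in[1,+\infty]$ and $s=\min(S,\lfloor\log_4\bar C\rfloor)$. The periodic schedule $W_sW_s\cdots$ has bounds at most $\min(\bar C,1/m)$, and*
$$\|r(z_N)\|\le2\exp\big(-N\gamma(\bar C)/480\big)\|r(z_0)\|\qquad\text{for all }N .$$

*Proof.* Fix $0\le s\le S$. Write $W_s=(t_1,\dots,t_J)$ and $R_j=r(z_j)$. We first prove that
$$\|R_J\|\le\max\big(\tfrac12,\ e^{-mn_s4^s/4}\big)\|R_0\|. \tag{3.2}$$
Normalize $\|R_0\|=1$ and suppose $\|R_J\|>1/2$. By (1.1), all $\|R_j\|$ lie in $]1/2,1]$, and $\|r_k\|\ge\|r_0\|/2$ in every pass. We show by induction on $j$ that Proposition 2.2 applies to pass $j$. This is clear for letters of height $0$, so let $t_j$ have height $h\ge1$.

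Fix $0\le b<h$ and let $V=(t_{a+1},\dots,t_{j-1})$ be given by Lemma 3.3. Applying (2.3) to the previous passes gives
$$R_{j-1}=P_V(Y)R_a+\sum_{i=a+1}^{j-1}P_{(t_{i+1},\dots,t_{j-1})}(Y)\,\omega_i,\qquad\|\omega_i\|\le3\nu t_im. \tag{3.3}$$
Let $I_b=\,]4^{-b-1},4^{-b}]$ and $M_b=(AY)^{1/2}\mathbf 1_{I_b}(Y)$. We apply $M_b$ to both terms of (3.3).

For the first term, write $y=\sin^2\theta\in I_b$ with $\theta\in[0,\pi/2]$. Then $1/2<2^b\theta\le\pi/2$, so
$$1-\phi_b(y)=\cos^2(2^b\theta)\le\min(1-y,\ 2^{-1/3}).$$
Lemmas 3.2(i) and 3.3(i) give $|P_V(y)|\le(1-\phi_b(y))^{n_b}$. Using (2.1) and $y\le4^{S-b+1}m$, we obtain
$$\sqrt{\lambda y}\,|P_V(y)|\le\sqrt{\lambda y}\,(1-y)\,2^{-(n_b-1)/3}\le\frac y{\sqrt k}\,\frac{8^{b-S}}{256}\le\frac{2^{b-S}m}{64\sqrt k}.$$

For the second term, each suffix of $V$ is a suffix of one light word followed by complete light words. By Lemma 3.2, its polynomial is bounded in absolute value by $\psi(4^{b+g}y)\le16^g$ on $I_b$. Moreover $\|M_b\|\le4^{-b}$, since $\lambda\le y$. With Lemma 3.3(ii), the second term contributes at most
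$$4^{-b}\cdot16^g\cdot3\nu m\cdot4n_04^{b+g}=12\,\nu m\,n_064^g .$$

Summing over $b<h\le S$, and using $\nu\le1/(\Lambda\sqrt k)$ and $m\le k\delta$, we get
$$|R_{j-1}|_h\le\sum_{b<h}\|M_bR_{j-1}\|\le\Big(\frac1{64}+\frac{12}{200}\Big)\frac m{\sqrt k}\le\frac{\sqrt{m\delta}}{10}\le\frac{\sqrt{m\delta}}5\|R_{j-1}\|.$$
This is (2.2), which completes the induction. The second inequality of (2.3) now yields $\|R_J\|\le e^{-m\Sigma(W_s)/4}$. Since $\Sigma(W_s)\ge n_s4^s$, (3.2) follows.

Next, Lemma 3.2(ii), together with $n_b=n_s+9(s-b)$ and $n_s\ge27$, gives
$$J\le\sum_{b\le s}n_b2^{b+1}\le(4n_s+36)2^s\le6n_s2^s.$$
For $s=S$ we have $J\le162\cdot2^S\le162/\sqrt m$ and $mn_S4^S/4>27/16>\log2$. This proves (i).

For (ii), let $\sigma=mn_s4^s/40$. Then $\sigma\le27/40<\log2$, so by (3.2) each period multiplies the residual norm by at most $e^{-\sigma}$. Residual norms never increase, hence
$$\|r(z_N)\|\le e^{-\sigma\lfloor N/J\rfloor}\|r(z_0)\|\le2e^{-Nm2^s/240}\|r(z_0)\|.$$
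The choice of $s$ ensures $m2^s\ge\gamma(\bar C)/2$. ∎

*Remark 3.5.* The proof only needs $\xi$ to be $\alpha$-Lipschitz on the ball of center $x_*$ and radius $2\|r(z_0)\|/\delta$ (see the end of Appendix A).

### 3.4. Lower Bounds

The next two results hold for every schedule, including one chosen with full knowledge of $F$.

**Theorem 3.6.** *Let $m\le1/2$, $\bar C\in[1,+\infty]$ and $\ell=\min(k,1+\log\bar C)$. For each $N\ge1$, there are a map satisfying Assumption 1.1 with $\alpha=0$ and a point $z_0\neq x_*$ such that every schedule with $C_j\le\bar C$ gives*
$$\|r(z_N)\|\ge\frac{\exp\big(-50N\sqrt\ell\,\gamma(\bar C)\big)}{\sqrt{2kN+1}}\,\|r(z_0)\|.$$

*Proof.* The constraint limits the growth of the residual polynomial of each pass, and keeps its zeros away from $1$. Appendix B.1 combines these two facts. ∎

At fixed depth, the best exponent per pass is therefore $\Theta(\gamma(\bar C))$. In particular, reaching the order $\sqrt m$ requires bounds of order $1/m$, as used in Theorem 3.4. For $\bar C\le1/m$, the two theorems differ by a factor $O(\sqrt{\log(1/m)})$, uniformly in $k$.

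**Proposition 3.7.** *Let $\delta\le\alpha\le\rho/2$. For each $N\ge1$, there are a linear map satisfying Assumption 1.1 and a point $z_0\ne x_*$ such that every schedule gives*
$$\|r(z_N)\|\ge\frac{\exp(-7Nk\delta/\sqrt\alpha)}{\sqrt{4kN+2}}\,\|r(z_0)\|.$$

*Proof.* This is a standard spectral argument, given in Appendix B.2. ∎

Since $m\ge\delta$, an exponent of order $\sqrt m$ at fixed depth forces $\alpha=O(\delta)$.

## 4. Convergence on Gradient Steps

Let $f$ be $\mu$-strongly convex, with $L$-Lipschitz gradient and $\eta$-Lipschitz Hessian, and let $\kappa=L/\mu>1$. The map $F=I-\frac1L\nabla f$ is $\rho$-Lipschitz with $\rho=1-1/\kappa$.

Definition 3.1 depends on the problem only through the integer $S$. Write $W^{(S)}$ for the word $W_S$ built with parameter $S$. The following rule does not need to know $S$.

**Algorithm 4.1** (parameter-free schedule). Run the infinite word $W^{(0)}W^{(1)}W^{(2)}\cdots$. Go back to its first letter as soon as the gradient norm is at most half of what it was when the word was last started.

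**Theorem 4.1.** *For every $z_0$ and $0<\varepsilon<1$, Algorithm 4.1 reaches $\|\nabla f(z_N)\|\le\varepsilon\|\nabla f(z_0)\|$ within*
$$\frac2m\left\lceil\log_2^+\frac{2\Lambda\sqrt k\,\eta\,\|\nabla f(z_0)\|}{\mu^2}\right\rceil+\frac{324}{\sqrt m}\left\lceil\log_2\frac1\varepsilon\right\rceil$$
*passes, where $\log_2^+=\max(0,\log_2)$. In particular, if $k\le\kappa$ and $\eta\|\nabla f(z_0)\|\le\mu^2/(2\Lambda\sqrt k)$, it uses $O(\sqrt{k\kappa}\,\log(2/\varepsilon))$ gradient evaluations.*

*Proof.* Call an *epoch* the passes between two consecutive starts of the word. Each epoch at least halves the gradient norm. By (1.1), it lasts at most $\lceil(\log2)/m\rceil\le2/m$ passes.

Take $G=F'(x_*)$ and consider an epoch starting at $z$. The ball of Remark 3.5 has radius $2\|\nabla f(z)\|/\mu$. On it, $\xi=F-G$ is Lipschitz with constant $\alpha=2\eta\|\nabla f(z)\|/(L\mu)$, so that $\nu=2\eta\|\nabla f(z)\|/\mu^2$.

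If $\nu\le1/(\Lambda\sqrt k)$, Theorem 3.4(i) and (1.1) show that the epoch ends no later than the last letter of $W^{(S)}$. It then lasts at most $\sum_{S'\le S}162\cdot2^{S'}\le324/\sqrt m$ passes. The first ceiling in the statement bounds the number of epochs in which this condition on $\nu$ fails.

For the last claim, each pass costs $k+1$ gradients, and $m\ge k/(2\kappa)$ when $k\le\kappa$. ∎

The instances of Proposition 2.1 are gradient steps for the quadratics $f(x)=\frac L2\langle x,(I-G)x\rangle$. By (1.3), every constant bound therefore needs at least $\frac{\kappa-1}{2k}\log\frac1\varepsilon$ evaluations in the worst case, however close $z_0$ is to $x_*$. At fixed depth, Theorem 4.1 locally gives the dependence on $\kappa$ of Nesterov's method [15], although only one point is carried from each pass to the next.

## Conclusion

At fixed depth, scheduling the constraint improves the worst-case exponent of guarded CAA from order $1-\rho$ to order $\sqrt{1-\rho}$, for perturbations almost as large as $1-\rho$. No schedule achieves a better order.

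These are complexity results: the constants, especially $\Lambda$, are large, and we have not tested the schedules numerically. Two questions remain. Can the factor $\sqrt\ell$ between Theorems 3.4 and 3.6 be closed when the depth grows? Can the polylogarithmic factor be removed from the condition on $\alpha$?

## Appendix A. Proof of Proposition 2.2

Normalize $\|r_0\|=1$.

**Perturbation estimates.** We have $r_{i+1}=Gr_i+\zeta_i$, where $\zeta_i=\xi(x_{i+1})-\xi(x_i)$ has norm at most $\alpha\rho^i$. Put
$$e_i=r_i-G^ir_0=\sum_{l<i}G^{i-1-l}\zeta_l .$$
For $0\le i<k$, also put
$$d_i=r_i-r_{i+1}=AG^ir_0+e_i',\qquad\text{where } e'_i=Ae_i-\zeta_i .$$
Since $\|AG^l\|\le1/(l+1)$ and $1+\sum_{l=1}^{k-1}1/l\le2\sqrt k$, we get
$$\|e_k\|\le\nu m,\qquad\|Ae_k\|\le2\sqrt k\,\nu\delta,\qquad\|e'_i\|\le2\sqrt k\,\nu\delta .$$
Let $v=r_0+t(r_k-r_0)=(I-tY)r_0+te_k$. We claim that
$$\langle v,d_i\rangle\ge\delta/8\qquad(0\le i<k). \tag{A.1}$$

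**The case $t=1$.** Here $v=r_k$ and $\|G^kr_0\|\ge\frac12-\nu\ge0.49$. Hence
$$\langle v,d_i\rangle=\langle G^kr_0,AG^ir_0\rangle+\langle Ae_k,G^ir_0\rangle+\langle r_k,e_i'\rangle\ge(0.49^2-0.04)\delta\ge\delta/8 .$$

**The case $t>1$.** Here $tm\le1/2$ and $m\le1/4$. The last inequality of (2.1) at $x=\rho$ then gives $k\delta\le4m/3$.

Split $r_0=u+w$, where $w$ is the component on the eigenvalues $y>4^{-h}$. By (2.1) and (2.2),
$$\|w\|\le\frac{|r_0|_h}{\sqrt{m\delta}}\le\frac15,\qquad\|Aw\|\le|r_0|_h\le\frac{\sqrt k\,\delta}5,\qquad t\|Yw\|\le t\sqrt k\,|r_0|_h\le\frac15 .$$
In particular, $q:=\langle u,Au\rangle\ge\frac{24}{25}\delta$.

On the eigenvalues carrying $u$ we have $ty\le1/2$. There, $x^i\ge1-y\ge1/2$ and $\lambda\le2y/k\le1/(tk)$. It follows that $\|v\|\le1+t\|Yw\|+t\|e_k\|\le2$, and that
$$\begin{aligned}
\langle(I-tY)r_0,AG^ir_0\rangle&\ge q/4-t|r_0|_h^2\ge q/4-\delta/25,\\
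|\langle te_k,AG^ir_0\rangle|&\le\nu tm\big(\sqrt{q/(tk)}+\|Aw\|\big)\le\nu\big(\sqrt{\delta q}+\sqrt k\,\delta/5\big),\\
|\langle v,e'_i\rangle|&\le4\sqrt k\,\nu\delta .
\end{aligned}$$
Using $\sqrt{\delta q}\le2q$ and $\nu\sqrt k\le1/100$, we find $\langle v,d_i\rangle\ge0.23\,q-0.082\,\delta\ge\delta/8$. This proves (A.1).

**The weights.** By (A.1), $\langle v,r_0\rangle>\dots>\langle v,r_k\rangle$. Let $c$ be feasible, and let $\sigma\le t-1$ be the total mass of its negative entries. Then
$$\Big\langle v,\sum_ic_ir_i\Big\rangle\ge(1+\sigma)\langle v,r_k\rangle-\sigma\langle v,r_0\rangle\ge t\langle v,r_k\rangle-(t-1)\langle v,r_0\rangle=\|v\|^2 .$$
Equality holds throughout only for $c=(1-t,0,\dots,0,t)$. By the Cauchy–Schwarz inequality, this vector is the unique minimizer. Thus $x_e=x_0+t(x_k-x_0)$.

Since $\|x_k-x_0\|\le m/\delta$, we also have
$$\|r(x_e)-v\|=\big\|\xi(x_e)-\xi(x_k)-(t-1)(\xi(x_k)-\xi(x_0))\big\|\le2(t-1)\nu m. \tag{A.2}$$

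**The guard.** If $t=1$, then $x_e=x_k$. If $t>1$, (A.1) gives
$$\|r_k\|^2-\|v\|^2\ge2\langle v,r_k-v\rangle=2(t-1)\sum_{i<k}\langle v,d_i\rangle\ge(t-1)m/4 .$$
As $\|v\|\le\|r_k\|\le1$, this implies $\|r_k\|-\|v\|\ge(t-1)m/8$. With (A.2) we get $\|r(x_e)\|<\|r_k\|$. In both cases $x_+=x_e$.

**The bounds (2.3).** The first follows from (A.2) and $\|te_k\|\le\nu tm$. For the second, (A.1) and $\|r_k\|\le1-m$ give
$$\|v\|^2\le\langle v,r_0\rangle=1-t(1-\langle r_k,r_0\rangle)\le1-tm.$$
Therefore $\|r(x_+)\|\le1-tm/2+2\nu tm\le1-tm/4$. ∎

The Lipschitz bound on $\xi$ was used only at $x_0,\dots,x_k$ and $x_0+t(x_k-x_0)$. Since $tm\le1$, these points lie within $\|r_0\|/\delta$ of $x_0$, hence within $2\|r_0\|/\delta$ of $x_*$. Together with (1.1), this justifies Remark 3.5.

## Appendix B. Proofs of the Lower Bounds

Let $D=kN$. We use two classical facts about a real polynomial $P$ of degree at most $D$.

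First, let $a_0,\dots,a_D$ be the zeros of the Chebyshev polynomial of degree $D+1$ on $[0,\rho]$. Discrete orthogonality [14] and the Cauchy–Schwarz inequality give
$$\max_{[0,\rho]}|P|^2\le\frac{2D+1}{D+1}\sum_iP(a_i)^2 . \tag{B.1}$$

Second, Bernstein's lemma bounds $|P(z)|$, for $z\in\mathbb C$, by $\max_{[0,\rho]}|P|\cdot(\sqrt{|z/\rho|}+\sqrt{|z/\rho-1|})^{2D}$. Since $\log(\sqrt{1+s}+\sqrt s)\le\sqrt s$, this yields
$$|P(z)|\le\max_{[0,\rho]}|P|\cdot\exp\big(2D\sqrt{|z/\rho-1|}\big). \tag{B.2}$$

### B.1. Proof of Theorem 3.6

Take $F=G=\operatorname{diag}(a_i)$ and $r(z_0)=(1,\dots,1)$. Whatever the schedule and the decisions of the guard, $r(z_N)=P(G)r(z_0)$ with $P=p_1\cdots p_N$. Here $p_j\in\mathbb R_k[X]$, $p_j(1)=1$ and $\|p_j\|_1\le\bar C$.

Write $\max_{[0,\rho]}|P|=e^{-N\Gamma}$. By (B.1), it suffices to prove $\Gamma\le50\sqrt\ell\,\gamma(\bar C)$, and we may assume $\Gamma>0$.

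Let $\theta=-\log(1-m)$, so that $\theta\le1.4m<1$ and $e^{-\theta/k}=\rho$. For complex $\zeta$ and $w$, define
$$u(\zeta)=\tfrac1N\log|P(e^{-\zeta/k})|,\qquad U(w)=u(\theta+w^2)+\Gamma .$$
The function $U$ is even, is nonpositive on $\mathbb R$, and satisfies $U(\mathrm i\sqrt\theta)=\Gamma$.

**Growth.** We show that
$$U(w)\le5\sqrt\ell\,|w|\qquad\text{for }|w|\le1. \tag{B.3}$$
Since $|e^{-w^2/k}-1|\le2|w|^2/k$, (B.2) gives $U(w)\le2\sqrt{2k}\,|w|$. This settles the case $\ell=k$.

Otherwise $\ell=1+\log\bar C$, and we put $H=\sqrt{\ell+\Gamma}\ge1$. From $|p_j(z)|\le\bar C\max(1,|z|)^k$ we get $U(w)\le H^2+(\operatorname{Im}w)^2$ for all $w$. Hadamard's three lines theorem on $0\le\operatorname{Im}w\le H$ then gives $U(w)\le2H|\operatorname{Im}w|$ whenever $|\operatorname{Im}w|\le H$.

At $w=\mathrm i\sqrt\theta$ this yields $\Gamma\le2H$. Hence $H\le1+\sqrt{1+\ell}\le\frac52\sqrt\ell$, which proves (B.3). In particular,
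$$\Gamma\le5\sqrt{\ell\theta}. \tag{B.4}$$

**Absence of zeros.** Let $R=1/(2\bar C)$ and suppose $\theta\le R/2$. For $|\zeta|\le R$ we have
$$|p_j(e^{-\zeta/k})-1|\le\bar C(e^R-1)<1,$$
so $u$ is harmonic on this disk. By (B.3), it is bounded above there by $M=5\sqrt{3\ell R/2}$. As $u(0)=0$, Harnack's inequality for $M-u$ gives
$$\Gamma\le-u(\theta)\le\frac{2\theta}{R-\theta}M\le35\sqrt\ell\,\theta\sqrt{\bar C}.$$
If instead $\theta>R/2$, the same bound follows from (B.4).

Altogether, $\Gamma\le35\sqrt\ell\min(\sqrt\theta,\theta\sqrt{\bar C})\le49\sqrt\ell\,\gamma(\bar C)$. ∎

### B.2. Proof of Proposition 3.7

Let $F$ be a real normal matrix whose eigenvalues are $a_0,\dots,a_D$ and the points $\rho-\alpha+\alpha e^{2\pi\mathrm ij/(D+1)}$, $0\le j\le D$. Then $\|F\|\le\rho$. Its symmetric part $G$ satisfies $0\preceq G\preceq\rho I$, and its skew part $\xi$ has norm at most $\alpha$. Choose a real $r(z_0)$ whose coordinates have equal modulus in an orthonormal complex eigenbasis.

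As before, $r(z_N)=P(F)r(z_0)$ with $P\in\mathbb R_D[X]$ and $P(1)=1$. Let $M$ be the maximum of $|P|$ on the union of $[0,\rho]$ and the circle $|z-(\rho-\alpha)|=\alpha$. Using (B.1) on the segment, and the discrete Parseval identity with Cauchy–Schwarz on the circle, we get
$$\|r(z_N)\|\ge M\|r(z_0)\|/\sqrt{4D+2}.$$

On the concentric circle of radius $2\alpha$, (B.2) gives $|P|\le M\exp(2D\sqrt{3\alpha/\rho})$. The point $1$ is at distance $\alpha+\delta\le2\alpha$ from the center. The hypotheses also imply $\rho\ge2/3$. Hadamard's three circles theorem therefore gives
$$0=\log|P(1)|\le\log M+2D\sqrt{3\alpha/\rho}\ \frac{\log(1+\delta/\alpha)}{\log2}\le\log M+\frac{7D\delta}{\sqrt\alpha}.$$
Thus $M\ge\exp(-7Nk\delta/\sqrt\alpha)$, as required. ∎
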